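\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\cc}{\bm c}
\newcommand{\e}{\bm e}
\newcommand{\bb}{\bm b}
\newcommand{\de}{\bm\delta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\Ga}{\bm\Gamma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\D}{\mathrm D}

\title{Value Function Learning for Port-Hamiltonian Systems:\\ How Many Constant Shifts Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
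The adaptive optimal controller of K\"olsch, Jan\'e Soneira, Strehle and Hohmann learns $r$ weights from Hamilton-Jacobi-Bellman residuals at constant shifts of the current state. Its analysis requires the summed squared residuals to have a positive-definite Hessian at the optimal weights for every state, and $r$ is given as the minimum number of shifts. We determine the exact minimum for every stabilizable linear-quadratic problem with $n\ge2$ states, positive-definite cost and the full quadratic basis. There are three thresholds. Suitable shifts exist if and only if their number is at least $r+2$. Almost every choice is suitable if and only if it is at least $r+n$. A state-independent positive lower bound on the Hessian requires exactly $r+n$ shifts for even $n$, and exactly $r+n+1-\min\{\nu,\rho(\nu)+1\}$ shifts for $n=2\nu-1$, where $\rho$ is the Radon-Hurwitz function. With fewer shifts, the least curvature over a ball of states of radius $R$ is $O(R^{-2})$. For analytic nonlinear problems with an exactly parameterized value function and an asymptotically stable optimal closed loop, $r+n$ generic shifts suffice, and an example shows that this cannot be improved.
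\end{abstract}

\section{Introduction}
Port-Hamiltonian models come with an energy function, which is a natural first guess for the value function of an optimal control problem. K\"olsch, Jan\'e Soneira, Strehle and Hohmann \cite{KJSH} turn this observation into a learning controller for
\begin{subequations}\label{op}
\begin{align}
\min_{\bm u}\quad&\frac12\int_0^\infty\big(\ell(\x)+\bm u^\top\bm S(\x)\bm u\big)\,\mathrm dt\\
\text{s.t.}\quad&\dot\x=\bm f(\x)+\bm G(\x)\bm u,\qquad \bm f=(\bm J-\bm R)\nabla H,
\end{align}
\end{subequations}
with state $\x\in\R^n$, $\bm J=-\bm J^\top$, $\bm R\succeq0$, and positive-definite $H$, $\ell$ and $\bm S$. The value function is sought in the form $V(\x,\w)=H(\x)+\w^\top\bm\Phi(\x)$ with $\w\in\R^r$. With $\bm K=\bm G\bm S^{-1}\bm G^\top$, the residual of the Hamilton-Jacobi-Bellman equation (HJBE) is
\begin{equation}
Q(\x,\w)=\nabla V^\top\bm K\nabla V-2\nabla V^\top\bm f-\ell .
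\end{equation}
The residual at the current state gives only one equation for $r$ weights. It is therefore evaluated at $N$ constant shifts $\cc_1,\dots,\cc_N\in\R^n$ of the state, and the weights follow
\begin{equation}\label{adapt}
\dot\w=-\alpha\frac{\partial J_w}{\partial\w},\qquad J_w(\x,\w)=\sum_{i=1}^NQ(\x+\cc_i,\w)^2,\qquad\alpha>0.
\end{equation}
The purpose of the shifts is to make $J_w$ strictly convex near the optimal weights \emph{for every state}, so that no excitation condition has to be imposed on the trajectory. In this paper, we ask how many shifts this takes.

\subsection{Related Work}
In \cite[Section~3.2]{KJSH}, strict convexity is expressed as a rank condition for $N=r$ shifts, and $r$ is described as the minimum number. More shifts are recommended in practice, and the simulations use $r+1$. Whether the condition can be met at all states is not examined.

Related rank conditions occur in Bellman error extrapolation, with fixed points \cite{KWD} or with points that follow the state \cite{KRD}. They involve the running weight estimates, and the advice given there is to use many more points than weights, or time-varying points. No minimum number is derived. The global nonuniqueness of solutions of the HJBE \cite{YMA} is a separate obstacle, since our question is local in the weights.

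Sufficient numbers of generic measurements are usually obtained by counting dimensions, as in Sontag's theorem on identification experiments \cite{Sontag} and the finite witness theorem \cite{Amir}. Our upper bound $r+n$ is an application of this known technique. Over the reals, such counts need not be sharp. This is known for phase retrieval and low-rank matrix recovery \cite{Vinzant,Xu}, where lower bounds have been obtained from varieties of odd degree \cite{Xu} and from nonsingular bilinear maps \cite{WangXu}.

For linear-quadratic problems, we will see that the states at which the rank condition fails correspond to the real vertices of quadric cones through the shifts. Over the complex numbers, such vertices are studied under the name Weddle locus \cite{Weddle,CF}. The closest earlier result for our purpose is the theorem of Adams, Lax and Phillips \cite{ALP} on spaces of nonsingular symmetric matrices, which we use. It does not settle our question. The spaces arising here must be cut out by real point evaluations, which changes the answer for $n=3,7,15$. Moreover, the rank condition permits vertices at infinity, which can save as many as $n-2$ shifts.

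\subsection{Main Contribution}
We consider $n\ge2$ states. For stabilizable linear-quadratic problems with the full quadratic basis, so that $r=n(n+1)/2$, Theorem~\ref{main} gives the following exact numbers:
\begin{center}
\begin{tabular}{lc}
\hline
Requirement on the Hessian at the optimal weights & Minimum $N$\\
\hline
positive-definite at all states, for some choice of shifts & $r+2$\\
positive-definite at all states, for an open set of shifts & $N^\star$\\
uniformly positive-definite, for some choice of shifts & $N^\star$\\
positive-definite at all states, for almost all shifts & $r+n$\\
\hline
\end{tabular}
\end{center}
Here
\begin{equation}\label{Nstar}
N^\star=r+n+1-k(n),\qquad
k(n)=\begin{cases}1,&n\text{ even},\\ \min\{\nu,\rho(\nu)+1\},&n=2\nu-1,\end{cases}
\end{equation}
and the Radon-Hurwitz number is $\rho(\nu)=8a+2^b$ if $\nu$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$. In particular, $N^\star=r+n-O(\log n)$. These numbers hold for each individual problem in the class.

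Two further results go beyond quadratic bases. Both assume an exactly parameterized value function and an asymptotically stable optimal closed loop. If this closed loop is linear and the basis spans all monomials of degrees $2,\dots,d$ with $d$ odd, the threshold for an open set of shifts is only $r+2$ (Theorem~\ref{higher}). For analytic nonlinear problems, the worst-case minimum is exactly $r+n$ (Propositions~\ref{generic} and~\ref{sharp}).

All lower bounds concern constant shifts and conditions imposed at all states, as in \cite{KJSH}. They do not exclude convergence along a particular trajectory.

\subsection{Paper Organization}
Section~2 proves the generic bound and translates the rank condition into geometry. Section~3 derives the exact thresholds. Section~4 revisits the linear example of \cite{KJSH} and presents the extremal nonlinear example. Section~5 concludes the paper. Three geometric lemmas are proved in the Appendix.

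\subsection{Notation}
Vectors and matrices are bold, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\e_j$ for the standard unit vectors, $\Sp^m$ for the unit sphere in $\R^{m+1}$ and $\D$ for the Jacobian. The space $\cP_d$ of real polynomials of degree at most $d$ on $\R^n$ carries the Euclidean norm $\|\cdot\|$ of the coefficients. Its subspace without constant and linear terms is $\cP_d^0$. A polynomial $p$ is \emph{singular at} $\z$ if $p(\z)=0$ and $\nabla p(\z)=\bm0$. The homogenization of $p\in\cP_d$ is the form $\hat p(\xi_0,\bm\zeta)=\xi_0^d\,p(\bm\zeta/\xi_0)$ on $\R^{n+1}$.

\section{Admissible Shifts for Port-Hamiltonian Systems}
We first state the rank condition and bound the number of shifts for general problems. We then describe the condition geometrically for polynomial bases.

\subsection{Introduction to Admissible Shifts}
The following assumption is in force throughout.

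\begin{assum}\label{A1}
We have $n\ge2$, and $1,\Phi_1,\dots,\Phi_r$ are linearly independent $C^2$ functions. For some $\w^\star$, the value function is $V^\star=V(\cdot,\w^\star)$ and satisfies $Q(\cdot,\w^\star)=0$. The origin is an asymptotically stable equilibrium of the optimal closed loop $\bm f^\star=\bm f-\bm K\nabla V^\star$.
\end{assum}

The gradient of $Q(\y,\cdot)$ at $\w^\star$ is $\bm v(\y)=-2\,\D\bm\Phi(\y)\bm f^\star(\y)$. Since the residual vanishes at $\w^\star$, the Hessian of $J_w(\x,\cdot)$ at $\w^\star$ equals $2\Ga(\x)$, where
\begin{equation}
\Ga(\x)=\sum_{i=1}^N\bm v(\x+\cc_i)\bm v(\x+\cc_i)^\top .
\end{equation}
With $\varphi_{\de}=\de^\top\bm v$ for $\de\in\R^r$, this reads
\begin{equation}\label{gram}
\de^\top\Ga(\x)\de=\sum_{i=1}^N\varphi_{\de}(\x+\cc_i)^2 .
\end{equation}

\begin{defn}
A tuple $\cc=(\cc_1,\dots,\cc_N)\in\R^{nN}$ is
\begin{enumerate}
\item \emph{admissible} if $\Ga(\x)\succ0$ for all $\x\in\R^n$,
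\item \emph{robustly admissible} if all tuples in a neighborhood of $\cc$ are admissible,
\item \emph{uniformly admissible} if $\inf_{\x\in\R^n}\lambda_{\min}(\Ga(\x))>0$.
\end{enumerate}
\end{defn}

For $N=r$, admissibility is the condition of \cite{KJSH}. All three properties are preserved when shifts are added. The linearization of \eqref{adapt} at $\w^\star$ is $\dot{\de}=-2\alpha\Ga(\x(t))\de$. Hence uniform admissibility holds if and only if this linearization decays at an exponential rate common to all continuous state signals, including the constant ones.

\begin{prop}\label{generic}
Every admissible tuple contains at least $r+1$ distinct shifts. If $\bm\Phi$ and $\bm f^\star$ are real analytic on $\R^n$, then $\de\mapsto\varphi_{\de}$ is injective, and for $N\ge r+n$ almost every tuple is admissible.
\end{prop}

\begin{proof}
Since $\bm v(\bm0)=\bm0$, shifts equal to $\cc_1$ contribute nothing to $\Ga(-\cc_1)$. Thus $r$ further distinct shifts are necessary.

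Now assume analyticity. If $\varphi_{\de}\equiv0$, then $\de^\top\bm\Phi$ is constant along the optimal trajectories. By asymptotic stability it is constant near the origin, and hence everywhere. This gives $\de=\bm0$.

If $\cc$ is not admissible, there is $(\x,\de)\in\R^n\times\Sp^{r-1}$ with $\varphi_{\de}(\x+\cc_i)=0$ for all $i$. Each of these zeros has finite order, so there are multi-indices $\beta_i$ with
\[
\partial^{\beta_i}\varphi_{\de}(\x+\cc_i)=0,\qquad\nabla\partial^{\beta_i}\varphi_{\de}(\x+\cc_i)\ne\bm0,\qquad i=1,\dots,N.
\]
Only the $i$th equation involves $\cc_i$. For fixed $\beta_1,\dots,\beta_N$, these conditions therefore define a manifold of triples $(\x,\de,\cc)$ of dimension $n+r-1+nN-N<nN$. Its projection to $\R^{nN}$ is a null set, and there are only countably many choices of multi-indices.
\end{proof}

In particular, the condition of \cite{KJSH} with exactly $r$ shifts is never satisfied at all states.

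\subsection{Relationship between Shifts and Singular Hypersurfaces}
\begin{assum}\label{A2}
The optimal closed loop is linear, $\bm f^\star(\y)=\bm A\y$, and $\Phi_1,\dots,\Phi_r$ is a basis of $\cP_d^0$ for some $d\ge2$.
\end{assum}

We call \eqref{op} an \emph{LQ problem} if $\bm J,\bm R,\bm G,\bm S$ are constant, $H$ and $\ell$ are positive-definite quadratic forms, the system is stabilizable, and $\bm\Phi$ is a basis of the quadratic forms. By standard Riccati theory, every LQ problem with $n\ge2$ satisfies Assumptions~\ref{A1} and~\ref{A2} with $d=2$.

Under Assumption~\ref{A2}, we have $\dim\cP_d=r+n+1$. Hence the space
\[
\cL(\cc)=\{p\in\cP_d:\ p(\cc_1)=\dots=p(\cc_N)=0\}
\]
satisfies
\begin{equation}\label{count}
N\ge r+n+1-\dim\cL(\cc).
\end{equation}

\begin{defn}
A subspace $\cL\subseteq\cP_d$ is \emph{regular} if $\nabla\hat p(\bxi)\neq\bm0$ for all $p\in\cL\setminus\{0\}$ and all $\bxi\in\R^{n+1}\setminus\{\bm0\}$.
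\end{defn}

For $d=2$, this means that the symmetric matrix of every nonzero $\hat p$ is invertible. In general, it means that $\cL$ misses the compact set
\[
\Sigma=\{p\in\cP_d:\ \|p\|=1,\ \nabla\hat p(\bxi)=\bm0\text{ for some }\bxi\in\Sp^n\}.
\]
Regularity is therefore preserved under small perturbations of a basis. By Euler's identity, $p$ is singular at $\z$ if and only if $\nabla\hat p(1,\z)=\bm0$.

\begin{prop}\label{geom}
Let Assumption~\ref{A2} hold.
\begin{enumerate}
\item $\Ga(\x)$ is singular if and only if some nonzero $p\in\cL(\cc)$ is singular at $-\x$.
\item $\cc$ is robustly admissible if and only if $\cL(\cc)$ is regular.
\end{enumerate}
\end{prop}

\begin{proof}
The function $\varphi_{\de}(\y)=-2\nabla(\de^\top\bm\Phi)(\y)^\top\bm A\y$ lies in $\cP_d^0$. By Proposition~\ref{generic}, $\de\mapsto\varphi_{\de}$ is thus an isomorphism from $\R^r$ onto $\cP_d^0$. Consequently, the polynomials $\z\mapsto\varphi_{\de}(\x+\z)$ are exactly the members of $\cP_d$ that are singular at $-\x$. The first claim follows from \eqref{gram}.

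The space $\cL(\cc)$ is regular if and only if
\begin{equation}\label{mu}
\mu(\cc):=\min_{p\in\Sigma}\sum_{i=1}^Np(\cc_i)^2>0 .
\end{equation}
This is an open condition on $\cc$, and it implies admissibility by the first claim.

Conversely, let $\cc$ be admissible and let $\cL(\cc)$ not be regular. Then $\nabla\hat p(0,\e)=\bm0$ for some nonzero $p\in\cL(\cc)$ and some unit vector $\e$. For small $\varepsilon>0$, define $p_\varepsilon\ne0$ by
\[
\hat p_\varepsilon(\xi_0,\bm\zeta)=\hat p(\xi_0-\varepsilon\e^\top\bm\zeta,\bm\zeta).
\]
The polynomial $p_\varepsilon$ vanishes at the points $\cc_i/(1+\varepsilon\e^\top\cc_i)$. It is singular at $\e/\varepsilon$, since $\nabla\hat p_\varepsilon(\varepsilon,\e)=\bm0$. These points therefore form inadmissible tuples, which converge to $\cc$ as $\varepsilon\to0$.
\end{proof}

A singular Hessian does not in general rule out strict convexity. For LQ problems it does, because the sampled residuals then fail to determine the weights.

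\begin{prop}\label{curve}
Consider an LQ problem and a state $\x$ with singular $\Ga(\x)$. Then there is a curve $\w(s)$ with $\w(0)=\w^\star$ and $\w'(0)\ne\bm0$ along which $J_w(\x,\cdot)$ vanishes. Moreover, $\w(s)$ is the optimal weight vector of an LQ problem whose $N$ residual functions $Q(\x+\cc_i,\cdot)$ coincide with those of the given problem.
\end{prop}

\begin{proof}
Let $\de\ne\bm0$ lie in the kernel of $\Ga(\x)$. The map $\w\mapsto Q(\cdot,\w)$ takes values in $\cP_2^0$, and its derivative at $\w^\star$ is the isomorphism from the previous proof. The inverse function theorem gives a curve with $Q(\cdot,\w(s))=s\varphi_{\de}$ and $\w'(0)=\de$. Thus $V(\cdot,\w(s))$ solves the HJBE for the state cost $\ell+s\varphi_{\de}$. For small $s$, this cost is positive-definite and the solution is stabilizing, so it is the value function. Both claims follow from $\varphi_{\de}(\x+\cc_i)=0$.
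\end{proof}

\section{From Generic to Minimum Numbers of Shifts}
In Sections~3.1--3.3, Assumption~\ref{A2} holds with $d=2$. We treat admissible, robustly admissible and uniformly admissible tuples in turn. Section~3.4 deals with higher degrees.

\subsection{Existence of Admissible Shifts}
The first lower bound rests on a sign which would have to differ between any two shifts.

\begin{prop}\label{lower}
If $N\le r+1$, then $\Ga(\x)$ is singular for some $\x$ in the convex hull of $-\cc_1,\dots,-\cc_N$.
\end{prop}

\begin{proof}
Assume the contrary. Since $\Ga(-\cc_1)\succ0$, there are $r+1\ge4$ distinct shifts. By \eqref{count}, we can choose linearly independent $p_1,\dots,p_n\in\cL(\cc)$. Let $\bm p=(p_1,\dots,p_n)^\top$. By Proposition~\ref{geom}, the $n\times(n+1)$ matrix
\[
\bm B(\z)=\begin{bmatrix}\bm p(\z)&\D\bm p(\z)\end{bmatrix}
\]
has rank $n$ on the convex hull of the shifts. There, its kernel is spanned by the nonzero vector $\bm m(\z)$ of signed maximal minors, whose first entry is $\det\D\bm p(\z)$.

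Take two distinct shifts $\bm a,\bb$ and let $\z(t)=\bm a+t(\bb-\bm a)$. As $\bm p$ is quadratic and vanishes at both, there is $\bm q\in\R^n$ with
\[
\bm p(\z(t))=t(t-1)\bm q,\qquad\D\bm p(\z(t))(\bb-\bm a)=(2t-1)\bm q .
\]
Hence the vector $\bm\omega(t)=\big(2t-1,\ t(1-t)(\bb-\bm a)\big)$, which never vanishes, lies in the kernel of $\bm B(\z(t))$. It follows that $\bm m(\z(t))=\sigma(t)\bm\omega(t)$ with a continuous function $\sigma$ that has no zero in $[0,1]$. Comparing first entries at $t=0$ and $t=1$ yields
\[
\det\D\bm p(\bm a)\cdot\det\D\bm p(\bb)=-\sigma(0)\sigma(1)<0 .
\]
This cannot hold for all three pairs among three distinct shifts.
\end{proof}

One more shift is enough in every dimension.

\begin{prop}\label{upper}
For any distinct positive numbers $t_1,\dots,t_{r+2}$, the shifts
\[
\cc_i=\bm\gamma(t_i),\qquad\bm\gamma(t)=\big(t,t^2,t^4,\dots,t^{2^{n-1}}\big)^\top,
\]
form an admissible tuple.
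\end{prop}

\begin{proof}
Let $p\in\cL(\cc)$ be nonzero. The exponents of $t$ in $p(\bm\gamma(t))$ belong to
\[
\{0\}\cup\{2^j:0\le j\le n\}\cup\{2^i+2^j:0\le i<j\le n-1\},
\]
a set with $n+2+\binom n2=r+2$ elements. By Descartes' rule of signs, a nonzero polynomial with at most $r+2$ terms has at most $r+1$ positive roots. Thus $p\circ\bm\gamma\equiv0$.

By uniqueness of binary expansions, the only monomials of degree at most two that agree on $\bm\gamma$ are the pairs $z_{j+1}$ and $z_j^2$. Therefore
\[
p=\sum_{j=1}^{n-1}\lambda_j(z_{j+1}-z_j^2).
\]
For the largest $j$ with $\lambda_j\ne0$, we have $\partial p/\partial z_{j+1}\equiv\lambda_j$. So $p$ is nowhere singular, and Proposition~\ref{geom} applies.
\end{proof}

\subsection{Robustly Admissible Shifts}
We use two classical results, both of which can be found in \cite{ALP}.
\begin{itemize}
\item[(RH)] There are $\rho(\nu)$ real $\nu\times\nu$ matrices $\bm B_j$ such that $\bm B=\sum_ja_j\bm B_j$ satisfies $\bm B^\top\bm B=(\sum_j a_j^2)\bm I$ for all real $a_j$.
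\item[(ALP)] A linear space of real symmetric $2\nu\times2\nu$ matrices whose nonzero members are invertible has dimension at most $\rho(\nu)+1$.
\end{itemize}

\begin{prop}\label{robust}
A robustly admissible tuple exists if and only if $N\ge N^\star$, with $N^\star$ as in \eqref{Nstar}.
\end{prop}

\begin{proof}
\emph{Necessity.} By Proposition~\ref{geom} and \eqref{count}, it suffices to show that a regular space $\cL(\cc)$ has dimension at most $k(n)$.

If $n$ is even, the matrices of the forms $\hat p$ have odd order. Given two independent members $\bm M_1,\bm M_2$, the determinant of $\bm M_1\cos t+\bm M_2\sin t$ would change sign on $[0,\pi]$. Hence the dimension is at most one.

If $n=2\nu-1$, the dimension is at most $\rho(\nu)+1$ by (ALP). All the forms vanish at $(1,\cc_1)$, so it is also at most $\nu$ by Lemma~\ref{half}.

\emph{Sufficiency for even $n$.} Take the $r+n$ shifts
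\begin{equation}\label{sphere}
\pm\e_i\quad(1\le i\le n),\qquad(\e_i+\e_j)/\sqrt2\quad(1\le i<j\le n).
\end{equation}
Let $\z^\top\bm P\z+2\bb^\top\z+\gamma$ vanish at these points, with $\bm P$ symmetric. The first group gives $\bb=\bm0$ and $P_{ii}=-\gamma$, and the second then gives $P_{ij}=0$. So $\cL(\cc)$ is spanned by $|\z|^2-1$ and is regular.

\emph{Sufficiency for $n=2\nu-1$.} Let $k=k(n)$. Since $\nu\geq2$, we have $k\le\nu\le n-1$. With matrices from (RH), consider on $\R^\nu\times\R^\nu$ the usual Clifford system \cite{FKM} of forms
\[
F_j(\bm s,\bm t)=2\bm s^\top\bm B_j\bm t\quad(1\le j<k),\qquad F_k(\bm s,\bm t)=|\bm s|^2-|\bm t|^2 .
\]
The matrix of $\sum_ja_jF_j$ squares to $|\bm a|^2\bm I$, so it is invertible for $\bm a\ne\bm0$. Because $k-1<\nu$, there are unit vectors $\bm s,\bm t$ with $\bm s$ orthogonal to $\bm B_1\bm t,\dots,\bm B_{k-1}\bm t$. They give a common zero of the forms. After a linear change of coordinates, this zero is $(1,\bm0)$.

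The polynomials $p_j=F_j(1,\cdot)$ then span a regular space and vanish at the origin. By regularity, their gradients there are independent. Lemma~\ref{realize} provides $r+n+1-k$ shifts for which $\cL(\cc)$ is spanned by an arbitrarily small perturbation of $p_1,\dots,p_k$. This space is still regular.
\end{proof}

\subsection{Curvature of the Learning Objective}
Write $\varphi_{\de}(\y)=\y^\top\bm P_{\de}\y$ with $\bm P_{\de}$ symmetric, and let $\kappa=\max_{|\de|=1}\|\bm P_{\de}\|_F$. This constant does not depend on the shifts.

\begin{prop}\label{rate}
If $\cL(\cc)$ is regular, then $\cc$ is uniformly admissible. Otherwise, with $h=\max_i|\cc_i-\cc_1|$, we have for every $R>0$
\begin{equation}\label{decay}
\min_{|\x+\cc_1|\le R}\lambda_{\min}(\Ga(\x))\le\frac{\kappa^2Nh^6}{R^2}.
\end{equation}
\end{prop}

\begin{proof}
Let $\cL(\cc)$ be regular and $|\de|=1$. The polynomial $p(\z)=\varphi_{\de}(\x+\z)$ has quadratic part $\varphi_{\de}$, and $p/\|p\|\in\Sigma$. By \eqref{gram} and \eqref{mu},
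\[
\de^\top\Ga(\x)\de\ge\mu(\cc)\|p\|^2\ge\mu(\cc)\|\varphi_{\de}\|^2 .
\]
The right-hand side is independent of $\x$ and has a positive minimum over $|\de|=1$.

Now let $\cL(\cc)$ not be regular. Replacing $\cc_i$ by $\cc_i-\cc_1$ and $\x$ by $\x+\cc_1$, we may assume $\cc_1=\bm0$. Then $\cL(\cc)$ contains a nonzero $p(\z)=\z^\top\bm P\z+2\bb^\top\z$ with
\[
\begin{bmatrix}0&\bb^\top\\ \bb&\bm P\end{bmatrix}\begin{bmatrix}\eta\\ \e\end{bmatrix}=\bm0,\qquad(\eta,\e)\ne\bm0 .
\]
If $|\e|\le R|\eta|$, then $\Ga(-\e/\eta)$ is singular and \eqref{decay} holds. Otherwise, we normalize to $|\e|=1$ and $0\le\eta<1/R$, and set
\[
\varepsilon=1/R-\eta,\qquad\bm P'=\bm P-\varepsilon(\e\bb^\top+\bb\e^\top).
\]
From $\bb^\top\e=0$ and $\bm P\e=-\eta\bb$, we obtain $\bm P'\e=-\bb/R$ and
\[
\|\bm P'\|_F^2=\|\bm P\|_F^2+(4\varepsilon\eta+2\varepsilon^2)|\bb|^2 .
\]
Thus $\bm P'\ne\bm0$ and $\|\bm P'\|_F\ge\|\bm P\|_F$. Choose $\de$ with $\bm P_{\de}=\bm P'$. Then
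\[
\varphi_{\de}(\z-R\e)=\z^\top\bm P'\z+2\bb^\top\z=p(\z)-2\varepsilon(\e^\top\z)(\bb^\top\z).
\]
Since $p(\cc_i)=0$, that is, $2\bb^\top\cc_i=-\cc_i^\top\bm P\cc_i$, it follows that
\[
|\varphi_{\de}(\cc_i-R\e)|=\varepsilon\,|\e^\top\cc_i|\,|\cc_i^\top\bm P\cc_i|\le\kappa|\de|h^3/R .
\]
Inserting this in \eqref{gram} with $\x=-R\e$ proves \eqref{decay}.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $d=2$, as they do for every LQ problem with $n\ge2$. Then the following holds for tuples of $N$ constant shifts.
\begin{enumerate}
\item An admissible tuple exists if and only if $N\ge r+2$.
\item Each of the following is equivalent to $N\ge N^\star$: a uniformly admissible tuple exists; a robustly admissible tuple exists; the admissible tuples have positive measure. For $N<N^\star$, every tuple obeys \eqref{decay}.
\item Almost every tuple is admissible if and only if $N\ge r+n$.
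\end{enumerate}
\end{thm}

\begin{proof}
Claim~1 follows from Propositions~\ref{lower} and~\ref{upper}.

The entries of $\Ga$ are polynomials in $(\x,\cc)$. By the Tarski-Seidenberg theorem, the set of admissible tuples is semialgebraic, and so it differs from its interior by a null set \cite[Chapter~2]{BCR}. This interior is the set of robustly admissible tuples. Claim~2 now follows from Propositions~\ref{geom}, \ref{robust} and~\ref{rate}.

Sufficiency in Claim~3 is part of Proposition~\ref{generic}. As adding shifts preserves admissibility, necessity only has to be shown for $N=r+n-1$. For even $n$, it follows from Claim~2. For odd $n\ge3$, apply Lemma~\ref{realize} at the origin to
\[
p_1=2z_1+z_2^2+z_3^2+\dots+z_n^2,\qquad p_2=2z_2-z_1^2+z_3^2+\dots+z_n^2 .
\]
The matrices of $\hat p_1$ and $\hat p_2$ have determinants $-1$ and $1$. We obtain a tuple of $r+n-1$ shifts with linearly independent evaluation functionals, so $\cL$ varies continuously near this tuple. For every nearby tuple, $\cL$ thus contains two independent members whose determinants have opposite signs, and it is not regular. This gives an open set without robustly admissible tuples. Almost every tuple in it is inadmissible.
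\end{proof}

\begin{rem}
The exponent of $R$ in \eqref{decay} cannot be improved in general. Let $n\ge4$ be even, and let $\cL$ be spanned by the polynomials $z_{2j}-z_{2j-1}^2$ with $1\le j\le n/2$. Substituting $z_{2j}=z_{2j-1}^2$ shows that $\cL$ consists of all members of $\cP_2$ that vanish on their common zero set. Hence $\cL=\cL(\cc)$ for some tuple of $r+n/2+1<N^\star$ points of that set.

Let $p$ be singular at $-\x$, and let $q=\sum_j\lambda_j(z_{2j}-z_{2j-1}^2)$ be its orthogonal projection onto $\cL$. Then $\lambda_j$ is the value of $\partial(q-p)/\partial z_{2j}$ at $-\x$. Consequently,
\[
\|p\|\le C(1+|\x|)\|p-q\|\le C'(1+|\x|)\Big(\sum_ip(\cc_i)^2\Big)^{1/2}
\]
with constants independent of $p$ and $\x$. As in the proof of Proposition~\ref{rate}, $\lambda_{\min}(\Ga(\x))$ is therefore at least a positive multiple of $(1+|\x|)^{-2}$.
\end{rem}

\subsection{Polynomial Bases of Higher Degree}
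For quadratic bases, robustness costs about $n$ shifts in excess of the number of weights. This turns out to depend on the parity of the degree.

\begin{thm}\label{higher}
Let Assumptions~\ref{A1} and~\ref{A2} hold, so that $r=\binom{n+d}{d}-n-1$. The minimum size of a robustly admissible tuple is $r+2$ if $d$ is odd, and $r+n$ if $d$ and $n$ are both even.
\end{thm}

\begin{proof}
Let $d$ be odd. A robustly admissible tuple contains two distinct shifts by Proposition~\ref{generic}. Hence Proposition~\ref{geom}, Lemma~\ref{codim} and \eqref{count} give $N\ge r+2$. Conversely, for nonzero $\bm a,\bxi\in\R^{n+1}$,
\[
\nabla\big(|\bxi|^{d-1}\bm a^\top\bxi\big)=|\bxi|^{d-1}\Big(\bm I+(d-1)\frac{\bxi\bxi^\top}{|\bxi|^2}\Big)\bm a\ne\bm0 .
\]
Thus the polynomials $(1+|\z|^2)^{(d-1)/2}z_j$ with $1\le j\le n-1$ span a regular space. Lemma~\ref{realize}, applied at the origin, yields $r+2$ shifts with regular $\cL(\cc)$.

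Let $d$ and $n$ be even, and suppose that a regular space contains independent members $p,q$. The map $\bm g=\nabla\hat p/|\nabla\hat p|$ from $\Sp^n$ to itself is odd, so it has odd degree by Borsuk's theorem \cite[Proposition~2B.6]{Hatcher}. The family $p\cos t+q\sin t$ gives a homotopy from $\bm g$ to $-\bm g$. This is impossible, because $\deg(-\bm g)=-\deg\bm g$ for even $n$. Hence $N\ge r+n$ by \eqref{count}. Conversely, $z_1^d+\dots+z_n^d-1$ spans a regular space and vanishes at $\e_1$, so Lemma~\ref{realize} yields $r+n$ shifts with regular $\cL(\cc)$.
\end{proof}

\section{Example}
We first apply the results to the linear example of \cite{KJSH}. We then show that no choice of shifts improves on the generic bound for general nonlinear problems.

\subsection{Linear Example}
The LQ problem in \cite[Section~4.1]{KJSH} has $n=2$, $r=3$ and $\ell(\y)=100y_1^2+y_2^2$. It uses the four shifts $(0,0)$, $(1,0)$, $(0,1)$ and $(1,-1)$, which cannot be admissible by Proposition~\ref{lower}. Indeed, at $\x=(-\frac12,0)$ the residual is evaluated at $\pm(\frac12,0)$ and $\pm(\frac12,-1)$, and the form $y_2(2y_1+y_2)$ vanishes at all four points. At this state, the adaptation law is the same for all state costs
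\[
100y_1^2+y_2^2+s\,y_2(2y_1+y_2),
\]
and by Proposition~\ref{curve} it has a curve of equilibria through $\w^\star$. This is consistent with the convergence observed in \cite{KJSH}, where the state does not rest at this point.

Adding the shift $(2,1)$ removes the defect. The space $\cL(\cc)$ is then spanned by
\[
3\big(z_1-\tfrac12\big)^2-\big(z_1+z_2-\tfrac12\big)^2-\tfrac12
\]
and is regular, so the five shifts are uniformly admissible. In higher dimensions, the three thresholds separate:
\begin{center}
\begin{tabular}{c|ccccccccc}
$n$&2&3&4&5&6&7&8&15&31\\
\hline
$r$&3&6&10&15&21&28&36&120&496\\
$r+2$&5&8&12&17&23&30&38&122&498\\
$N^\star$&5&8&14&19&27&32&44&128&518\\
$r+n$&5&9&14&20&27&35&44&135&527
\end{tabular}
\end{center}
The computation for \eqref{sphere} does not use the parity of $n$. These $r+n$ explicit shifts are therefore uniformly admissible for every LQ problem.

\subsection{Nonlinear Example}
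Let $n\ge2$ and $r\ge1$ be arbitrary. Take $H=\frac12|\x|^2$, $\bm J=\bm0$ and $\bm R=\bm G=\bm S=\bm I$, together with
\begin{equation}\label{nl}
\Phi_j=(x_1\cdots x_n)^{2j},\qquad V^\star=H+\sum_{j=1}^r\Phi_j,\qquad\ell=|\nabla V^\star|^2+2\x^\top\nabla V^\star .
\end{equation}
Here the plant is linear, while the cost is nonquadratic and the optimal closed loop is nonlinear.

\begin{prop}\label{sharp}
The polynomial problem \eqref{nl} satisfies Assumption~\ref{A1}. It has an admissible tuple if and only if $N\ge r+n$.
\end{prop}

\begin{proof}
We have $\x^\top\nabla V^\star\ge|\x|^2$. Hence $\ell\ge2|\x|^2$, and $\bm f^\star=-\x-\nabla V^\star$ is globally asymptotically stable. Along any trajectory,
\[
\tfrac12(\ell+|\bm u|^2)+\dot V^\star=\tfrac12|\bm u+\nabla V^\star|^2 .
\]
Finite cost implies $\x,\dot\x\in L^2$ and so $\x(t)\to\bm0$. Integration then shows that $V^\star$ is the value function, and Assumption~\ref{A1} holds.

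Sufficiency of $r+n$ shifts follows from Proposition~\ref{generic}. For necessity, note that $\D\bm\Phi$, and hence $\bm v$, vanishes on every coordinate hyperplane. Given any shifts, choose $\x$ with $x_i=-\e_i^\top\cc_i$ for $i\le\min\{n,N\}$. Then $\Ga(\x)$ has rank at most $\max\{N-n,0\}$.
\end{proof}

\section{Conclusion}
We have determined how many constant shifts the learning objective of \cite{KJSH} needs for LQ problems with at least two states. Strict convexity near the optimal weights at every state takes $r+2$ shifts, a uniform bound on the Hessian at these weights takes $N^\star$, and success for almost every choice takes $r+n$. The last number is also the exact worst case over analytic problems satisfying Assumption~\ref{A1}.

The results are local in the weights, and we have not revisited the closed-loop stability proof of \cite{KJSH}. Time-varying or state-dependent shifts are not covered, and Theorem~\ref{higher} does not treat even $d\ge4$ with odd $n$.

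\appendix
\section{Appendix}
\subsection{Lemma \ref{realize}}
\begin{lem}\label{realize}
Let $1\le k\le n-1$, and let $p_1,\dots,p_k\in\cP_d$ have a common real zero at which their gradients are linearly independent. Then there are linearly independent $p_1',\dots,p_k'\in\cP_d$ arbitrarily close to them, and a tuple $\cc$ of $\dim\cP_d-k$ shifts, such that $\cL(\cc)=\operatorname{span}\{p_1',\dots,p_k'\}$.
\end{lem}

\begin{proof}
We use the following consequence of Bertini's theorem \cite[Theorem~II.8.18 and Exercise~II.8.4]{Hartshorne}. For $k\le n-1$, every $k$-tuple of complex forms of degree $d$ in $n+1$ variables outside some proper algebraic subset generates a prime ideal. A proper algebraic subset contains no nonempty open set of real tuples. We can thus choose real $p_j'$ arbitrarily close to $p_j$ such that the forms $\hat p_j'$ generate a prime ideal $\mathcal I$. Let $X$ be its irreducible complex projective variety, and let $Z\subset\R^n$ be the common real zero set of the $p_j'$.

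If the perturbation is small, the $p_j'$ are independent and the implicit function theorem applies near the given zero. There, $X$ is the graph of a holomorphic map on a polydisc in $\mathbb C^{n-k}$ with real center, and this map is real for real arguments.

Let $q\in\cP_d$ vanish on $Z$. By the identity theorem, $q$ vanishes on the whole graph. By irreducibility, $\hat q$ vanishes on $X$, and the Nullstellensatz gives $\hat q\in\mathcal I$. Since $\hat q$ and the generators have the same degree, $q$ is a linear combination of the $p_j'$. Taking real parts makes the coefficients real.

The evaluation functionals at points of $Z$ therefore span the annihilator of $\operatorname{span}\{p_j'\}$, which has dimension $\dim\cP_d-k$. Any basis chosen among them gives the required shifts.
\end{proof}

\subsection{Lemmas \ref{half} and \ref{codim}}
Both proofs use fibrations of the kind familiar from real Milnor fibrations and higher open books \cite{AT}.

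\begin{lem}\label{half}
Let $\nu\ge2$. Consider a linear space of quadratic forms on $\R^{2\nu}$ whose nonzero members are nondegenerate. If the forms have a common zero $\bar{\bxi}\ne\bm0$, then the space has dimension at most $\nu$.
\end{lem}

\begin{proof}
Otherwise, choose independent members and form $\bm F=(F_1,\dots,F_{\nu+1})^\top$. By nondegeneracy, $\D\bm F$ has full row rank away from the origin. The form $F_1$ is joined to $-F_1$ through nondegenerate forms, so it has signature $(\nu,\nu)$. Hence $X=\{F_1=1\}$ is homeomorphic to $\Sp^{\nu-1}\times\R^\nu$. Let $Y=\bm F^{-1}(\e_1)$.

For $\bm a\in\{0\}\times\R^\nu$, consider on $\R^{2\nu}\setminus\{\bm0\}$ the vector field
\[
\dot{\bxi}=F_1\,\D\bm F^\top(\D\bm F\,\D\bm F^\top)^{-1}\bm a .
\]
It is smooth and homogeneous of degree one. Its solutions therefore reach neither the origin nor infinity in finite time, and its flow $\psi_{\bm a}^t$ is complete. Along the flow, $\dot{\bm F}=F_1\bm a$, and in particular $F_1$ is constant. Thus $(\y,\bm a)\mapsto\psi_{\bm a}^1(\y)$ is a homeomorphism from $Y\times\R^\nu$ onto $X$. Its inverse sets $\bm a=\bm F(\bxi)-\e_1$ and flows backward.

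Consequently, $Y$ is a manifold without boundary of dimension $\nu-1$ that is homotopy equivalent to $\Sp^{\nu-1}$. It is connected and has nonzero homology in its top dimension, so it is compact \cite[Proposition~3.29]{Hatcher}.

However, $\bm F$ is a submersion at $\bar{\bxi}$. So there are points $\bxi_s\to\bar{\bxi}$ with $\bm F(\bxi_s)=s\e_1$ as $s\downarrow0$. The points $s^{-1/2}\bxi_s$ lie in $Y$ and are unbounded, a contradiction.
\end{proof}

\begin{lem}\label{codim}
Let $n\ge2$. If $\cc$ contains two distinct shifts and $\cL(\cc)\subseteq\cP_d$ is regular, then $\dim\cL(\cc)\le n-1$.
\end{lem}

\begin{proof}
Otherwise, choose independent members and form $\bm F=(\hat p_1,\dots,\hat p_n)^\top$. On $\Sp^n$, the matrix $\D\bm F$ has full row rank, and $\D\bm F(\bxi)\bxi=d\,\bm F(\bxi)$. Hence the restriction of $\bm F$ to $\Sp^n$ is a local diffeomorphism at each of its zeros, and $\bm F/|\bm F|$ is a submersion to $\Sp^{n-1}$ away from them. In particular, the zeros are finite in number. There are at least four, since each shift gives an antipodal pair.

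For small $\varepsilon>0$, the set $M=\{\bxi\in\Sp^n:|\bm F(\bxi)|\ge\varepsilon\}$ is the sphere with one small open disc removed around each zero. It is connected because $n\ge2$. The submersion $\bm F/|\bm F|$ maps each boundary sphere diffeomorphically onto $\Sp^{n-1}$. By Ehresmann's theorem for compact manifolds with boundary, $M\to\Sp^{n-1}$ is a fiber bundle. Its fibers are compact one-dimensional manifolds with exactly one endpoint on each boundary sphere.

Fix one boundary sphere. By local triviality, the fiber components ending on it form an open and closed subset of $M$, which must be all of $M$. Every fiber is thus a single arc. So there are only two boundary spheres, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ALP} J.~F. Adams, P.~D. Lax and R.~S. Phillips. On matrices whose real linear combinations are nonsingular. \emph{Proc. Amer. Math. Soc.}, 16:318--322, 1965. Correction, 17:945--947, 1966.
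\bibitem{Amir} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.
\bibitem{AT} R.~Ara\'ujo dos Santos and M.~Tib\u{a}r. Real map germs and higher open books. arXiv:0801.3328, 2008.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CF} L.~Chiantini and F.~Fagioli. Weddle loci of linear systems of quadrics and the rank of partially symmetric tensors. arXiv:2510.16571, 2025.
\bibitem{Weddle} L.~Chiantini, {\L}.~Farnik, G.~Favacchio, B.~Harbourne, J.~Migliore, T.~Szemberg and J.~Szpond. Configurations of points in projective space and their projections. arXiv:2209.04820, 2022.
\bibitem{FKM} D.~Ferus, H.~Karcher and H.-F. M\"unzner. Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.}, 177:479--502, 1981.
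\bibitem{Hartshorne} R.~Hartshorne. \emph{Algebraic Geometry}. Springer, 1977.
\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{KRD} R.~Kamalapurkar, J.~A. Rosenfeld and W.~E. Dixon. Efficient model-based reinforcement learning for approximate online optimal control. arXiv:1502.02609, 2015.
\bibitem{KWD} R.~Kamalapurkar, P.~Walters and W.~Dixon. Concurrent learning-based approximate optimal regulation. arXiv:1304.3477, 2013.
\bibitem{KJSH} L.~K\"olsch, P.~Jan\'e Soneira, F.~Strehle and S.~Hohmann. Optimal control of port-Hamiltonian systems: A time-continuous learning approach. arXiv:2007.08645, 2020.
\bibitem{Sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.
\bibitem{Vinzant} C.~Vinzant. A small frame and a certificate of its injectivity. In \emph{Sampling Theory and Applications}, 2015.
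\bibitem{WangXu} Y.~Wang and Z.~Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034, 2016.
\bibitem{Xu} Z.~Xu. The minimal measurement number for low-rank matrices recovery. arXiv:1505.07204, 2015.
\bibitem{YMA} H.~You, L.~Molu and I.~Abraham. Is Bellman equation enough for learning control? arXiv:2503.02171, 2025.
\end{thebibliography}
\end{document}
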